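# APPROXIMATING THE VALUES OF ALL INFORMATIONAL ARCS IN RAPIDLY MIXING INFLUENCE DIAGRAMS

Claude

*Autonomous unpublished manuscript*

When the observation times of $n$ variables in an influence diagram can be changed, there are exponentially many diagrams to evaluate. We ask how many entries of the utility function must be examined to approximate all of their values, and how many variables must be considered jointly to describe those values. We assume finite variables, utilities in $[0,1]$, a fixed number of decisions and alternatives, and a fixed additive accuracy. Suppose a Gibbs sampler updates at most $b$ of the $n$ variables at a time and has relaxation time $\tau$ in every state of information considered. Then one batch of $n\exp(O(b\sqrt\tau))$ utility evaluations yields all of the values with high probability. Moreover, the value is approximately a sum of terms that each involve $O(b\sqrt\tau)$ observation times. For independent variables the bounds are $\exp(O(\sqrt n))$ and $O(\sqrt n)$. The second is optimal, and so is the first for batches chosen in advance. As a function of $\tau$, the exponent is optimal even for adaptive procedures.

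---

The value of information is found in an influence diagram by changing the arcs into its decisions and evaluating it again. Shachter (1986) notes that a whole collection of arcs can be changed together. He judges it prohibitive to determine the value of every present and potential arc, and suggests moving one variable at a time. Values of information are not additive, however (Howard 1966), so an analysis of single variables can miss the collections that matter.

This paper asks how much more is really needed. If one variable at a time is too few, how many are enough? And if each utility comes from an expensive simulation or assessment, how many must be obtained before every question about informational arcs can be answered? Tabulating the utility function takes exponentially many, and so does a separate Monte Carlo study of each collection of arcs.

For fixed decisions and accuracy, both questions are governed by the square root of the time that a Gibbs sampler takes to forget its starting point. The resulting exponent is $\sqrt{nb}$ when the $n$ variables fall into independent groups of at most $b$. It is $\sqrt N$ for a diagram with $N$ chance nodes that are weakly dependent, or that form a chain of bounded width with probabilities bounded away from zero. Some such assumption is necessary. On a chain of binary variables with deterministic relations, every procedure needs exponentially many utilities, and there Shachter's judgment becomes a theorem.

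Exact methods have been developed to share work between a diagram and its modifications (Zhang, Qi and Poole 1993, Dittmer and Jensen 1997, Shachter 1999). Monte Carlo methods reuse one sample for many sets of variables by fitting a linear or smooth model (Chavez and Henrion 1994, Strong, Oakley and Brennan 2014). We assume nothing about the utility except that it is bounded.

The closest work is in property testing. In the course of testing juntas, Nadimpalli and Patel (2024) estimate $\mathrm E\,|\mathrm E[g\mid X_S]|$ for exponentially many sets $S$ from $2^{\tilde O(\sqrt n)}$ values of a function $g$ of $n$ fair coins. They use the polynomials of approximate inclusion-exclusion (Linial and Nisan 1990). Chen, De, Li, Nadimpalli and Servedio (2024) give a nonadaptive lower bound of $2^{\Omega(\sqrt n)}$. In our terms, this is the case of one binary decision and independent fair coins. Our results allow sequential decisions, dependent and hidden variables, and decisions that affect later observations. In their case we remove the logarithmic factor from the exponent at fixed accuracy, although their dependence on the accuracy is better. We know of no earlier bound on the number of variables that must be considered jointly.

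Section 1 gives examples. Section 2 defines the problem and bounds the relaxation time for three kinds of diagrams. Section 3 transforms the evaluation into a polynomial, and Section 4 turns the same transformation into a sampling algorithm. Section 5 proves the lower bounds, and Section 6 discusses what remains open.

## 1. Formulation Examples

Consider an oil wildcatter who first chooses a test and then decides whether to drill. His profit is computed by a reservoir simulator from $n$ independent uncertain inputs, and the test result depends on a few of them. Each input might be learned before the test, before drilling, or never. There are $3^n$ versions of his diagram. We will show that $\exp(O(\sqrt n))$ runs of the simulator suffice to approximate all of their values.

The next examples have one decision $d=\pm1$ and utility $(1+d\,g(x))/2$, where $|g|\le1$. If the variables in $S$ are observed, the maximal expected utility is

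$$V(S)=\tfrac12+\tfrac12\,\Phi(S),\qquad \Phi(S)=\mathrm E\,\big|\mathrm E[g\mid X_S]\big|. \tag{1}$$

First let $g$ be the product of $n$ independent fair signs. Then $\Phi(S)$ is 1 if all of them are observed and 0 otherwise. An exact formula needs a term involving all $n$ arcs. Nevertheless, a Chebyshev polynomial in $|S|$ of degree $O(\sqrt n)$ approximates $\Phi$. Section 3 shows that, for independent variables, no other utility requires a higher order of growth.

Next let $H$ be a hidden fair bit, let $X_1,\dots,X_r$ be independent fair bits, and let $X_i'=X_i\oplus H$. Take $g=(-1)^{X_1+\cdots+X_r}$, and suppose that one member of each pair $(X_i,X_i')$ is observed. The decision maker learns $g$ if an even number of primed variables is observed, and learns nothing about it otherwise. Now no formula of low degree is even approximately right. In this example the unobserved variables cannot be changed one pair at a time, because $H$ links them all.

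Finally, the number of alternatives matters. Let $F$ be any increasing function from sets of fair signs into $[0,1]$. Let an alternative consist of a set $A$ and a guess at the product of the signs in $A$, with utility $(1\pm F(A))/2$ according to whether the guess is right or wrong. Then $V(S)=(1+F(S))/2$. With unlimited alternatives, therefore, the values have no structure beyond monotonicity.

## 2. Formal Definition of the Sensitivity Problem

We use regular influence diagrams in the sense of Shachter (1986). The graph is acyclic, there is one value node, and the decisions $1,\dots,T$ are made in order with no forgetting. Decision $t$ has $a_t\ge2$ alternatives, and $m=a_1\cdots a_T$. The set $C$ contains $N$ chance nodes with finite sample spaces and known conditional distributions. The utility $U(d,x)\in[0,1]$ is an arbitrary function of the decisions and chance variables. An *evaluation* obtains $U$ at one point.

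A *schedule* $s$ assigns a time $s_i\in\{1,\dots,T+1\}$ to each chance node. The chance nodes observed before decision $t$ are

$$O_t(s)=\{i\in C: s_i\le t\}.$$

Let $\Sigma$ be any family of schedules that create no cycle, and let $V(s)$ be the maximal expected utility under $s$. A node is *movable* if its time is not constant on $\Sigma$. There are $n\ge1$ movable nodes, so $|\Sigma|\le(T+1)^n$.

A function on $\Sigma$ has *order* at most $K$ if it is a sum of functions that each depend on at most $K$ of the times $s_i$. We use the same term for matrix-valued functions. The order of a product is at most the sum of the orders of its factors.

For $t\le T$, let $Z_t$ consist of the nodes that belong to $O_t(s)$ for some $s\in\Sigma$, together with all chance nodes that precede them along conditional arcs. Let $Z_{T+1}=C$. These sets increase with $t$. Since there are no cycles, the distributions of the nodes in $Z_t$ involve only decisions before $t$. A *history* $h=(d_1,\dots,d_{t-1})$ therefore determines a distribution $\mu_h$ for $X_{Z_t}$, the product of their conditional distributions. It does not depend on the schedule.

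Functions of $X_{Z_t}$ are given the norm of $L^2(\mu_h)$, and linear operators are given the corresponding operator norm. We write $ha$ for $h$ followed by alternative $a$. Two operators are needed:

- $F_{ha}:L^2(\mu_{ha})\to L^2(\mu_h)$ is conditional expectation given $X_{Z_t}$. Its adjoint $F_{ha}^*$ regards a function of $X_{Z_t}$ as a function of $X_{Z_{t+1}}$.
- $P_{h,s}:L^2(\mu_h)\to L^2(\mu_h)$ is conditional expectation given $X_{O_t(s)}$. It is an orthogonal projection.

Both have norm 1, and only $P_{h,s}$ depends on the schedule. The usual dynamic program takes the following form.

**Proposition 1. Backward Recursion.** *Let $W_d=U(d,\cdot)$ for each complete history $d$, and otherwise let*

$$W_h=\max_a\,P_{h,s}F_{ha}W_{ha}, \tag{2}$$

*with the maximum taken pointwise. Then $V(s)$ is the expectation of $W_\emptyset$ under $\mu_\emptyset$.*

**Proof.** Fix a deterministic policy, and let $I_h(x)$ indicate that it produces history $h$ when the chance variables equal $x$. Its expected utility is $\sum_d\mathrm E_{\mu_d}[I_dW_d]$. The functions $I_{ha}$ depend only on $X_{O_t(s)}$ and sum over $a$ to $I_h$. Thus

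$$\sum_a\mathrm E_{\mu_{ha}}[I_{ha}W_{ha}]=\sum_a\mathrm E_{\mu_h}[I_{ha}\,P_{h,s}F_{ha}W_{ha}]\le \mathrm E_{\mu_h}[I_hW_h],$$

with equality when the policy chooses a maximizing alternative. Apply this for $t=T,\dots,1$. ∎

A *sampler* is a list of blocks $B_1,\dots,B_r\subset C$, which may overlap. It has *block size* $b\ge1$ if each block contains at most $b$ movable nodes. One step chooses a block uniformly and redraws its unobserved variables, given all of the others. The transition operator is

$$M_{h,s}=\frac1r\sum_{j=1}^r R_h\big(B_j\setminus O_t(s)\big), \tag{3}$$

where $R_h(B)$ is conditional expectation under $\mu_h$ given $X_{Z_t\setminus B}$. This is the Gibbs sampler, applied to belief networks by Pearl (1987). When a block is a single node, the distribution used to redraw it is the one it would hold after its arcs to the other nodes of $Z_t$ had been reversed.

The operator $M_{h,s}$ is an average of orthogonal projections, so it is self-adjoint with eigenvalues in $[0,1]$. It fixes the range of $P_{h,s}$. The sampler has *relaxation time* $\tau\ge2$ if, for every incomplete history $h$ and every $s\in\Sigma$, the eigenvalues of $M_{h,s}$ on the kernel of $P_{h,s}$ are at most $1-1/\tau$. Equivalently, for each possible value of the observations, the Markov chain on the unobserved variables has spectral gap at least $1/\tau$. Note that $b$ and $\tau$ do not involve the utility.

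The next proposition collects standard arguments in the form we need. Its last two parts use path coupling (Bubley and Dyer 1997, Chen 1998).

**Proposition 2. Diagrams That Mix Rapidly.**

*(a) Independent groups. Suppose $Z_T$ can be partitioned into groups with no conditional arcs between them, each containing at most $b\le n$ movable nodes. Then there is a sampler with block size $b$ and relaxation time $3n/b$.*

*(b) Positive chains. Suppose the chance nodes can be numbered so that every arc between two of them joins nodes at most $w$ apart, and every conditional probability is at least $\rho>0$. Then there is a sampler with block size $O(1)$ and relaxation time $O(N)$, where the constants depend only on $w$ and $\rho$.*

*(c) Weak dependence. Suppose all conditional probabilities are positive. Under $\mu_h$, let $c_{ij}$ be the largest change, in total variation, that changing $X_j$ can make in the distribution of $X_i$ given all other variables. If $\sum_{i\ne j}c_{ij}\le1-\eta$ for some $\eta>0$ and all $j$ and incomplete $h$, then there is a sampler with block size 1 and relaxation time $\max(2,N/\eta)$.*

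**Proof.** (a) Merge two groups whenever together they contain at most $b$ movable nodes. At the end, at most one contains $b/2$ or fewer, so there are $r\le3n/b$ groups. Use them as blocks. They are independent under $\mu_h$, so the $r$ projections in (3) commute and their product is $P_{h,s}$. A common eigenvector in the kernel of the product is annihilated by at least one of them. Its eigenvalue for $M_{h,s}$ is therefore at most $1-1/r$.

For the other parts, fix the history and the observations. The states of the sampler form a product set. Suppose that any two states differing in one coordinate can be coupled so that, after one step, they differ in at most $1-1/\tau$ coordinates on average. Then $M_{h,s}$ multiplies Lipschitz constants for the Hamming distance by at most $1-1/\tau$. Applied to a nonconstant eigenfunction, this gives the required bound on its eigenvalue.

(b) Cut the numbering into $q\ge2$ consecutive segments of length $2w$, padding if necessary. Let coordinate $y_j$ consist of the unobserved variables of $Z_t$ in segment $j$. Each conditional distribution involves at most two consecutive segments. The distribution of $y$ is thus proportional to $\prod_j\psi_j(y_j,y_{j+1})$, where $\kappa\le\psi_j\le1$ and $\kappa=\rho^{4w}$.

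Put $\ell=\lceil2/\kappa\rceil+1$. Use as blocks the $r=q+\ell-1$ intervals of $\ell$ consecutive segments that meet $\{1,\dots,q\}$, truncated at the ends. Suppose two states differ only in coordinate $i$. The $\ell$ blocks containing $i$ remove the difference. At most two other blocks are adjacent to $i$, and the remaining blocks create no new difference.

In an adjacent block, generate the coordinates in succession, moving away from $i$. The two copies use the same transition probabilities, which are proportional to $\psi(y,y')\varphi(y')$ for some positive $\varphi$. Each row is at least $\kappa\,\varphi(y')/\sum\varphi$. The copies can therefore be made to meet with probability at least $\kappa$ at each step, and to agree thereafter. This creates at most $1/\kappa$ differences on average. The expected distance after one step is at most $1-(\ell-2/\kappa)/r\le1-1/r$. Hence we may take $\tau=r$ and $b=2w\ell$.

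(c) Use the $N$ single nodes as blocks, and couple each update optimally. If two states differ only at $j$, their expected distance after one step is at most $1-1/N+\sum_{i\ne j}c_{ij}/N\le1-\eta/N$. ∎

## 3. Transformations to the Recursion

The projection $P_{h,s}$ depends on the whole schedule. In contrast, each term of (3) depends only on the times in one block, so $M_{h,s}$ has order at most $b$. Our first transformation replaces the projection by a polynomial in $M_{h,s}$. This use of Chebyshev polynomials is classical; see Arad, Kitaev, Landau and Vazirani (2013) for a similar approximation of projections.

**Proposition 3. Replacing a Conditional Expectation.** *Given a sampler with relaxation time $\tau$ and $0<\delta<1$, let $k=\lceil\sqrt\tau\,\ln(2/\delta)\rceil$. There is a polynomial $p(z)=\sum_{\ell=0}^kp_\ell z^\ell$ with $\|p\|_1=\sum_\ell|p_\ell|\le6^k$ such that, for all $h$ and $s$,*

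$$\|p(M_{h,s})\|\le1\qquad\text{and}\qquad\|p(M_{h,s})-P_{h,s}\|\le\delta.$$

**Proof.** Let $\theta=1-1/\tau\ge1/2$, let $\mathcal T_k$ be the Chebyshev polynomial, and put $p(z)=\mathcal T_k(z/\theta)/\mathcal T_k(1/\theta)$. For $y\ge1$ we have $\mathcal T_k(y)\ge\frac12(y+\sqrt{y^2-1})^k$. At $y=1/\theta\ge1+1/\tau$, the base is at least $1+\tau^{-1/2}+\tau^{-1}\ge\exp(\tau^{-1/2})$. Hence $\mathcal T_k(1/\theta)\ge1/\delta$.

It follows that $p(1)=1$ and $|p|\le\delta$ on $[0,\theta]$. Diagonalizing $M_{h,s}$ gives both norm bounds. The recurrence $\mathcal T_{k+1}=2z\mathcal T_k-\mathcal T_{k-1}$ gives $\|\mathcal T_k\|_1\le3^k$, and rescaling the argument contributes a factor of at most $2^k$. ∎

The second transformation replaces each maximum in (2) by a polynomial. The two cannot be combined directly, because Proposition 3 controls errors only in mean square, and such errors are not controlled when functions are multiplied. We avoid this by representing each value function as an operator. The whole evaluation then becomes a sum of products of contractions. Its order can be counted as in the polynomial method of Beals, Buhrman, Cleve, Mosca and de Wolf (2001).

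**Theorem 1. Order of Interaction.** *Given a sampler with block size $b$ and relaxation time $\tau$, any utility in $[0,1]$, and $0<\varepsilon<1$, there is a function within $\varepsilon$ of $V$ on all of $\Sigma$ whose order is at most*

$$K=c\,m^4(3T/\varepsilon)^{4T}\;b\sqrt\tau,$$

*where $c$ is an absolute constant.*

**Proof.** First we replace the maxima. Let $\nu_t=\lceil a_tT^2/\varepsilon^2\rceil$. For $z\in[0,1]^{a_t}$, define the Bernstein polynomial

$$q_t(z)=\mathrm E\max_a\,(\xi_a/\nu_t),$$

where the $\xi_a$ are independent binomial variables with parameters $\nu_t$ and $z_a$. It takes values in $[0,1]$ and has no constant term. Its degree is at most $\gamma_t=a_t\nu_t$. Expanding the binomial probabilities shows that its coefficients have absolute sum at most $3^{\gamma_t}$. Also,

$$\big|q_t(z)-\max_az_a\big|\le\Big(\sum_a\operatorname{Var}(\xi_a/\nu_t)\Big)^{1/2}\le\frac{\varepsilon}{2T}.$$

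Define $\widetilde W_h$ by (2) with $q_t$ in place of the maximum. It takes values in $[0,1]$, and for incomplete $h$ it depends only on $X_{O_t(s)}$. Neither expectations nor maxima increase uniform errors, so

$$|\mathrm E\,\widetilde W_\emptyset-V(s)|\le\varepsilon/2. \tag{4}$$

Next we pass to operators. Write $[f]$ for multiplication by $f$. Let $A_d=[U(d,\cdot)]$ for complete histories, and let $A_h=[\widetilde W_h]P_{h,s}$ otherwise. Fix an incomplete history $h$, write $P=P_{h,s}$, and put $Q_a=PF_{ha}\widetilde W_{ha}$. We claim that

$$P\,F_{ha}\,A_{ha}\,F_{ha}^*\,P=[Q_a]\,P. \tag{5}$$

For any $f$, the function $Pf$ depends only on $X_{O_t(s)}$. If $t<T$, then no forgetting gives $O_t(s)\subset O_{t+1}(s)$, so the projection in $A_{ha}$ leaves this function unchanged. Thus, for every $t$, $A_{ha}$ simply multiplies it by $\widetilde W_{ha}$. The operator $PF_{ha}$ is conditional expectation given $X_{O_t(s)}$, and the factor $Pf$ comes outside that expectation. This proves (5).

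Each $[Q_a]$ commutes with $P$, and $P^2=P$. Since $q_t$ has no constant term, (5) gives

$$A_h=q_t\Big(\big(P\,F_{ha}A_{ha}F_{ha}^*\,P\big)_a\Big). \tag{6}$$

Now expand (6) recursively. Let $D_{T+1}=0$ and $D_t=\gamma_t(D_{t+1}+2)$. By induction, $A_h$ is a linear combination of products with the following properties:

- Each product contains at most $D_t$ projections $P_{h',s}$.
- All other factors have norm at most 1 and do not depend on $s$.
- The coefficients do not depend on $s$, and their absolute sum is at most $3^{\gamma_t}3^{\gamma_tD_{t+1}}\le3^{D_t}$.

Since $\gamma_t\le2a_t^2T^2/\varepsilon^2$, we have

$$D_1\le\prod_t3\gamma_t\le D,\qquad D=m^2(6T^2/\varepsilon^2)^T.$$

Finally, apply Proposition 3 with $\delta=\varepsilon/(2D3^D)$, so that $k=O(D\sqrt\tau)$. Replace each projection in the expansion of $A_\emptyset$ by the corresponding $p(M_{h',s})$. All factors still have norm at most 1, so each product changes by at most $D\delta$. The resulting operator $A'$ is within $\varepsilon/2$ of $A_\emptyset$, and its order is at most $Dkb=O(D^2b\sqrt\tau)$.

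Because $\mathrm E\,\widetilde W_\emptyset=\langle1,A_\emptyset1\rangle$, it follows from (4) that $\langle1,A'1\rangle$ is the required function. ∎

The theorem also applies when the sources of information are unreliable. Suppose a schedule is drawn at random, independently of the chance variables, and announced before the first decision.

**Corollary 1.** *Under the assumptions of Theorem 1, if two random schedules in $\Sigma$ have the same joint distribution for every set of at most $K$ observation times, then their expected values differ by at most $2\varepsilon$.*

Indeed, every term of the approximating function has the same expectation under both.

## 4. The Algorithm

This section constructs one batch of evaluations that serves every schedule. The batch consists of the endpoints of short runs of a sampler that guesses, at each step, which variables are observed. A schedule later uses only the runs whose guesses were correct for it. Nadimpalli and Patel share samples among sets of coins by a similar reweighting.

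At history $h$, a *random move* $z=(j,A)$ chooses a block $B_j$ uniformly, and then a uniform subset $A$ of its $b_j$ movable nodes. It redraws those variables of $Z_t$ that belong to $A$, together with those in $B_j$ that are neither movable nor observed before decision $t$. The draw is made from $\mu_h$, given all other variables. A move does not depend on the schedule. Its *weight* for schedule $s$ is

$$\omega_s(z)=\begin{cases}2^{b_j}&\text{if }A=\{i\in B_j: i\text{ is movable and }s_i>t\},\\0&\text{otherwise.}\end{cases}$$

**Proposition 4. Reweighting.** *If $\ell$ independent random moves $z_1,\dots,z_\ell$ lead from $x$ to $y$, then for every function $f$ and every $s\in\Sigma$,*

$$\mathrm E\big[\omega_s(z_1)\cdots\omega_s(z_\ell)f(y)\big]=(M_{h,s}^{\ell}f)(x).$$

**Proof.** For each block, exactly one subset has positive weight. Its weight is the reciprocal of its probability, and it redraws the variables of $Z_t$ in $B_j\setminus O_t(s)$. This gives (3) when $\ell=1$. The general case follows by conditioning on the first move. ∎

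Given an accuracy $\varepsilon$ and a failure probability $\alpha$ in $(0,1)$, take $p$ and $k$ from Proposition 3 with $\delta=\varepsilon/(4T\sqrt m)$, and set

$$\Lambda=(6\cdot2^b)^k,\qquad \nu=\lceil(\Lambda/\delta)^2\rceil,\qquad L=\lceil2\varepsilon^{-2}\ln(2|\Sigma|/\alpha)\rceil.$$

The following procedures return functions of $s$, stored as expressions. All draws use fresh randomness.

```
DEFINE PROCEDURE ESTIMATE (h, x) TO BE
  BEGIN
    IF h is complete
      THEN RETURN (the constant function U(h, x))
    t ← the next decision after h
    FOR each alternative a of decision t DO
      BEGIN
        G_a ← 0
        REPEAT ν TIMES
          BEGIN
            draw ℓ with probability |p_ℓ| / ‖p‖_1
            make ℓ random moves z_1, ..., z_ℓ from x, reaching y
            extend y to Z_(t+1) by forward simulation under ha
            f ← ESTIMATE (ha, y)
            G_a(s) ← G_a(s)
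                + sign(p_ℓ) ‖p‖_1 ω_s(z_1) ... ω_s(z_ℓ) f(s) / ν
          END
      END
    RETURN (max_a G_a(s), truncated to [0, 1])
  END

DEFINE PROCEDURE ALLARCS TO BE
  BEGIN
    draw x_1, ..., x_L independently from μ_∅
    RETURN (the average of the L functions ESTIMATE (∅, x_i))
  END
```

**Theorem 2. One Batch for All Schedules.** *Given a sampler with block size $b$ and relaxation time $\tau$, and any utility in $[0,1]$, with probability at least $1-\alpha$ the function returned by ALLARCS is within $\varepsilon$ of $V(s)$ for all $s\in\Sigma$ simultaneously. The points at which $U$ is evaluated do not depend on $U$, and their number is at most*

$$(m/\varepsilon)^{\,c\,T\,b\sqrt\tau}\;\ln(2|\Sigma|/\alpha),$$

*where $c$ is an absolute constant.*

**Proof.** No random choice depends on a utility. The number of evaluations is $Lm\nu^T$. Since $T\le\log_2m$, we have $\ln\nu=O(b\sqrt\tau\,\ln(m/\varepsilon))$, which gives the stated bound.

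Fix $s$. Let $e_t$ be the largest root mean square difference between ESTIMATE$(h,x)(s)$ and $W_h(x)$, over histories of length $t-1$. The mean is taken over $x\sim\mu_h$ and the randomness of the procedure. Then $e_{T+1}=0$.

Fix $h$ and $a$, and let $\bar f(y)$ be the expectation of ESTIMATE$(ha,y)(s)$. By Jensen's inequality, $\|\bar f-W_{ha}\|\le e_{t+1}$. Given $x$, the quantity $G_a(s)$ is an average of $\nu$ independent terms, each at most $\Lambda$ in absolute value. Its conditional variance is therefore at most $\delta^2$. By Proposition 4, its conditional mean is $(p(M_{h,s})F_{ha}\bar f)(x)$. By Proposition 3,

$$\big\|p(M_{h,s})F_{ha}\bar f-P_{h,s}F_{ha}W_{ha}\big\|\le\|\bar f-W_{ha}\|+\delta\|W_{ha}\|\le e_{t+1}+\delta.$$

Thus $G_a(s)$ estimates the $a$th term of (2) with root mean square error at most $e_{t+1}+2\delta$.

The squared error of a maximum is at most the sum of the squared errors of its arguments, and truncation cannot increase it. Hence

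$$e_t\le\sqrt{a_t}\,(e_{t+1}+2\delta),\qquad\text{and so}\qquad e_1\le2\delta T\sqrt m=\varepsilon/2.$$

The output at $s$ is an average of $L$ independent variables in $[0,1]$ whose common mean is within $\varepsilon/2$ of $V(s)$. By Hoeffding's inequality, it is more than $\varepsilon/2$ from that mean with probability at most $2\exp(-L\varepsilon^2/2)\le\alpha/|\Sigma|$. Summing over $\Sigma$ completes the proof. ∎

Combining the two theorems with Proposition 2 gives explicit bounds.

**Corollary 2.** *Fix $T$, $m$, $\varepsilon$ and $\alpha$, and let utilities lie in $[0,1]$. For independent groups with at most $b$ movable nodes each, $V$ is within $\varepsilon$ of a function of order $O(\sqrt{nb})$, and a batch of $\exp(O(\sqrt{nb}))$ evaluations suffices for all schedules. For positive chains with fixed $w$ and $\rho$, or weak dependence with fixed $\eta$, the bounds are $O(\sqrt N)$ and $\exp(O(\sqrt N))$.*

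In the wildcatter's problem, the test result and the few inputs it measures form one group, and every other input is a group by itself. This gives the bound stated in Section 1.

## 5. Lower Bounds

The diagrams in this section have one binary decision and a utility of the form used in (1). Their probabilities are known to the procedure, and only $g$ is unknown.

A procedure must make all of its evaluations before a schedule is named. It is *accurate* if, for every utility in $[0,1]$ and each $s\in\Sigma$, its estimate is within $1/25$ of $V(s)$ with probability at least $2/3$. This is weaker than the simultaneous guarantee of Theorem 2. The procedure is *adaptive* if it may choose later evaluations after seeing earlier ones.

The first result matches Corollary 2. For independent coins, its second part is the argument of Pallavoor, Raskhodnikova and Waingarten (2022) and Chen et al. (2024). The construction below extends it to groups of any size.

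**Theorem 3. Independent Groups.** *For all positive integers $\beta$ and $r$, there is a diagram with $n=2\beta r$ movable nodes, in independent groups of $b=2\beta$, with the following properties when $\Sigma$ contains all $2^n$ schedules.*

*(a) For some utility, every function within $1/25$ of $V$ has order at least $\sqrt{nb/24}$.*

*(b) Every accurate nonadaptive procedure makes at least $2^{\sqrt{nb}/8-1}$ evaluations.*

*When $\beta=1$, the chance nodes may be taken to be $n$ independent fair coins.*

**Proof.** Group $j$ has a hidden node $Y^j$, a vector of independent fair signs $Y^j_u$ indexed by $u\in\{0,1\}^\beta$. For each $l\le\beta$ and $e\in\{0,1\}$, a movable node $X^j_{l,e}$ reports the signs $Y^j_u$ with $u_l\ne e$. When $\beta=1$, the two movable nodes are just the two signs, and the hidden node may be dropped.

For $\mathbf u=(u^1,\dots,u^r)$, let $S_{\mathbf u}$ consist of the nodes $X^j_{l,u^j_l}$. Observing them reveals every sign except the $r$ signs $Y^j_{u^j}$, which we call *missing*.

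(a) Let $g$ be the product of all $Y^j_u$ for which $u$ has odd parity. Then $\Phi(S_{\mathbf u})$ is 1 if every $u^j$ has even parity, and 0 otherwise. Each observation time depends on one bit of $\mathbf u$. An approximation of order $K$ therefore gives a polynomial of degree at most $K$ in these bits that is within $2/25$ of $\Phi$.

Write this polynomial in multilinear form in the variables $(-1)^{u^j_l}$, and average over all $\mathbf u$ with given parities. A monomial vanishes unless it contains all or none of the variables of each group. What remains has degree at most $K/\beta$ in the $r$ parities and approximates their conjunction. Nisan and Szegedy (1994) show that a polynomial within $1/3$ of the conjunction of $r$ bits at every Boolean point has degree at least $\sqrt{r/6}$. Thus $K\ge\beta\sqrt{r/6}=\sqrt{nb/24}$.

(b) Choose $\mathbf u$ uniformly. Let $z$ be the sum of the missing signs, and let $o$ be the vector of all other signs. Choose an independent fair sign $\sigma(o)$ for each value of $o$, and define

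$$g_1=\sigma(o)\,\mathbf 1\{|z|\ge\sqrt r/2\},\qquad g_0=\operatorname{sign}(z)\,g_1.$$

By symmetry, $\Phi(S_{\mathbf u})=0$ for $g_0$. Since $\mathrm Ez^2=r$ and $\mathrm Ez^4\le3r^2$, the Paley–Zygmund inequality gives $\Phi(S_{\mathbf u})=\Pr\{z^2\ge r/4\}\ge3/16$ for $g_1$. An accurate estimate of $V(S_{\mathbf u})$ therefore exceeds $1/2+1/25$ with probability at least $2/3$ under $g_1$, and at most $1/3$ under $g_0$.

Call two evaluation points a *revealing pair* if they have the same $o$, while one has $z\ge\sqrt r/2$ and the other has $z\le-\sqrt r/2$. Condition on $\mathbf u$ and on the $Q$ evaluation points. If there is no revealing pair, then on these points $g_0$ is obtained from $g_1$ by negating a fixed set of the signs $\sigma(o)$. The answers then have the same distribution in both cases. A revealing pair must therefore exist with probability at least $1/3$.

The points of a revealing pair differ in at least $\sqrt r/2$ signs, all of them missing. For two points chosen independently of $\mathbf u$, this has probability at most $2^{-\beta\sqrt r/2}$. Hence $\frac12Q^2\,2^{-\beta\sqrt r/2}\ge1/3$, and $Q\ge2^{\beta\sqrt r/4-1}$, which is the stated bound. ∎

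The next result applies to adaptive procedures. It shows that positivity cannot be dropped from Proposition 2(b), and that $\sqrt\tau$ cannot be replaced in Theorems 1 and 2 by a more slowly growing function of $\tau$. The bound on evaluations uses the collision argument of Simon (1997).

**Theorem 4. Adaptive Procedures.** *For every $r\ge2$, there are two diagrams with $3r$ binary chance nodes, of which $n=2r$ are movable, and a family of $2^r$ schedules, such that:*

*(a) the first diagram can be numbered so that arcs between chance nodes join nodes at most 3 apart;*

*(b) the second has, for this family, a sampler with block size 2 and relaxation time $32r^2$.*

*In both diagrams, every accurate procedure, adaptive or not, makes at least $2^{r/2}$ evaluations. In both there is a utility for which every function within $1/25$ of $V$ has order at least $r$.*

**Proof.** The chance nodes are hidden bits $H_1,\dots,H_r$, independent fair bits $X_1,\dots,X_r$, and $X_i'=X_i\oplus H_i$. For $u\in\{0,1\}^r$, schedule $S_u$ observes $X_i$ if $u_i=0$ and $X_i'$ if $u_i=1$. The observed vector $o$ is uniform and independent of $H$.

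In the first diagram, $H_1$ is fair and each $H_{i+1}$ copies $H_i$. The numbering $H_1,X_1,X_1',H_2,\dots$ gives (a).

In the second, $H$ is exchangeable. The probability that it has exactly $j$ ones is

$$\lambda_j=\frac1{8\sqrt{r\min(j,r-j)}}\qquad(0<j<r).$$

These numbers sum to less than $1/2$, and the remainder is divided equally between $\lambda_0$ and $\lambda_r$. In both diagrams, then, $H$ is constant with some probability $\zeta\ge1/2$, and the two constant vectors are equally likely.

We first prove (b), using the blocks $\{H_i,X_i,X_i'\}$. Given the observations, the state is determined by $H$, and the sampler is the single-variable Gibbs sampler $M$ for $H$. For a function $f$ on $\{0,1\}^r$, let $\Delta_j$ be the mean squared difference of $f$ across the edges of the cube between levels $j-1$ and $j$.

An edge whose endpoints have probabilities $\pi$ and $\pi'$ contributes its squared difference, multiplied by $\pi\pi'/(r(\pi+\pi'))$, to $\langle f,(I-M)f\rangle$. There are $j\binom rj=(r-j+1)\binom r{j-1}$ edges between the two levels. Therefore

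$$\langle f,(I-M)f\rangle=\sum_{j=1}^rc_j\Delta_j,\qquad\frac1{c_j}=\frac r{j\lambda_j}+\frac r{(r-j+1)\lambda_{j-1}}.$$

For $1\le j\le r$ we have $\lambda_j\ge1/(8\sqrt{rj})$. Together with the symmetry $\lambda_j=\lambda_{r-j}$, this gives

$$\sum_j1/c_j\le16r^{3/2}\sum_{j\le r}j^{-1/2}\le32r^2.$$

Let $v_0,\dots,v_r$ be a uniformly random increasing path through the cube, and choose $J$ independently with probabilities $\lambda_j$. Then $v_J$ is distributed as $H$, and each edge of the path is uniform on its level. By the Cauchy–Schwarz inequality,

$$\operatorname{Var}f\le\mathrm E\big(f(v_J)-f(v_0)\big)^2\le\Big(\sum_j1/c_j\Big)\sum_jc_j\Delta_j\le32r^2\,\langle f,(I-M)f\rangle.$$

This proves (b).

For the lower bounds, let $g$ vanish unless $H$ is constant. Write $g(e,x)$ for its value when every $H_i=e$ and $X=x$. In either diagram,

$$\Phi(S_u)=\tfrac\zeta2\;\mathrm E_o\,\big|g(0,o)+g(1,o\oplus u)\big|. \tag{7}$$

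If $g(e,x)=(-1)^{x_1+\cdots+x_r}$, then

$$V(S_u)=\tfrac12+\tfrac\zeta4+\tfrac\zeta4(-1)^{u_1+\cdots+u_r}.$$

A function of order less than $r$ is orthogonal to $(-1)^{u_1+\cdots+u_r}$. It therefore differs from $V$ somewhere by at least $\zeta/4\ge1/8$.

Finally, choose $u$ uniformly, choose independent fair signs $\sigma(o)$, and let

$$g_\pm(e,x)=(\pm1)^e\,\sigma(x\oplus eu).$$

By (7), $\Phi(S_u)$ equals $\zeta$ for $g_+$ and 0 for $g_-$. Consider also a third experiment, in which each new point $(e,x)$ is answered by a fresh fair sign, independent of $u$. All three experiments can be coupled to agree until the procedure has evaluated both $(0,x)$ and $(1,x\oplus u)$ for some $x$.

In the third experiment, the $Q$ points are independent of $u$ and form at most $Q^2/4$ pairs with different $e$. The coupling thus fails with probability at most $Q^22^{-r}/4$. As in Theorem 3, accuracy requires this probability to be at least $1/3$. Hence $Q\ge2^{r/2}$. ∎

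## 6. Conclusions

With a fixed set of decisions, bounded utilities and a fixed accuracy, the values of the informational arcs in a rapidly mixing diagram are far from arbitrary. For $n$ independent variables, interactions among $O(\sqrt n)$ of them account for every schedule, and in the worst case that many are needed. The smallest batch chosen in advance that serves every schedule has size $\exp(\Theta(\sqrt n))$. For independent groups of size $b$, the corresponding worst-case exponent is $\Theta(\sqrt{nb})$, which rises to $n$ when the dependence is unrestricted.

This saving does not extend to all sensitivity questions. If the analyst may instead change the distributions, making each of $n$ binary variables surely 0 or surely 1, then the answers are $2^n$ unrelated entries of the utility table. A change of information is different because it leaves the distributions in place and alters only a projection.

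The results have three limitations. They count utility evaluations rather than arithmetic: reading one answer requires a pass through the stored batch, and we give no fast way to find the best schedule within a budget. The constants are large and grow quickly with the number of decisions, so the algorithm establishes a rate of growth and is not yet a practical tool. Finally, the relaxation time gives a bound that is optimal in the worst case, but it need not be optimal for a particular diagram.

Several questions remain. We have not determined the best dependence on the number of decisions. Nor have we determined the number of adaptive evaluations needed when the variables are independent, since the adaptive bound in Theorem 4 uses dependent variables. Chen, Patel and Servedio (2025) show that adaptivity reduces a square root to a cube root, up to logarithmic factors, in the exponent for tolerant junta testing. A similar gain may be available for sequential decisions.

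## References

ARAD, I., A. KITAEV, Z. LANDAU AND U. VAZIRANI. 2013. An Area Law and Sub-Exponential Algorithm for 1D Systems. arXiv:1301.1162.

BEALS, R., H. BUHRMAN, R. CLEVE, M. MOSCA AND R. DE WOLF. 2001. Quantum Lower Bounds by Polynomials. *J. ACM* **48,** 778–797.

BUBLEY, R., AND M. DYER. 1997. Path Coupling: A Technique for Proving Rapid Mixing in Markov Chains. In *Proc. 38th Symposium on Foundations of Computer Science.*

CHAVEZ, T., AND M. HENRION. 1994. Efficient Estimation of the Value of Information in Monte Carlo Models. In *Proc. 10th Conference on Uncertainty in Artificial Intelligence.* arXiv:1302.6794.

CHEN, M.-F. 1998. Trilogy of Couplings and General Formulas for Lower Bound of Spectral Gap. In *Probability Towards 2000.* Springer, New York.

CHEN, X., A. DE, Y. LI, S. NADIMPALLI AND R. A. SERVEDIO. 2024. Mildly Exponential Lower Bounds on Tolerant Testers for Monotonicity, Unateness, and Juntas. In *Proc. Symposium on Discrete Algorithms.* arXiv:2309.12513.

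CHEN, X., S. PATEL AND R. A. SERVEDIO. 2025. A Mysterious Connection Between Tolerant Junta Testing and Agnostically Learning Conjunctions. arXiv:2504.16065.

DITTMER, S. L., AND F. V. JENSEN. 1997. Myopic Value of Information in Influence Diagrams. In *Proc. 13th Conference on Uncertainty in Artificial Intelligence.*

HOWARD, R. A. 1966. Information Value Theory. *IEEE Trans. Systems Sci. Cybernetics* **2,** 22–26.

LINIAL, N., AND N. NISAN. 1990. Approximate Inclusion-Exclusion. *Combinatorica* **10,** 349–365.

NADIMPALLI, S., AND S. PATEL. 2024. Optimal Non-Adaptive Tolerant Junta Testing via Local Estimators. In *Proc. 56th Symposium on Theory of Computing.* arXiv:2404.13502.

NISAN, N., AND M. SZEGEDY. 1994. On the Degree of Boolean Functions as Real Polynomials. *Comput. Complexity* **4,** 301–313.

PALLAVOOR, R. K. S., S. RASKHODNIKOVA AND E. WAINGARTEN. 2022. Approximating the Distance to Monotonicity of Boolean Functions. *Random Structures Algorithms* **60,** 233–260.

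PEARL, J. 1987. Evidential Reasoning Using Stochastic Simulation of Causal Models. *Artif. Intell.* **32,** 245–257.

SHACHTER, R. D. 1986. Evaluating Influence Diagrams. *Opns. Res.* **34,** 871–882.

SHACHTER, R. D. 1999. Efficient Value of Information Computation. In *Proc. 15th Conference on Uncertainty in Artificial Intelligence.* arXiv:1301.6739.

SIMON, D. R. 1997. On the Power of Quantum Computation. *SIAM J. Comput.* **26,** 1474–1483.

STRONG, M., J. E. OAKLEY AND A. BRENNAN. 2014. Estimating Multiparameter Partial Expected Value of Perfect Information from a Probabilistic Sensitivity Analysis Sample: A Nonparametric Regression Approach. *Med. Decis. Making* **34,** 311–326.

ZHANG, N. L., R. QI AND D. POOLE. 1993. Incremental Computation of the Value of Perfect Information in Stepwise-Decomposable Influence Diagrams. In *Proc. 9th Conference on Uncertainty in Artificial Intelligence.* arXiv:1303.1502.
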